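# NETWORK SYNTHESIS FOR LINE RESTORATION: WHICH REQUIREMENTS REACH THE LOWER BOUND?

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider line restoration on a complete graph with $n$ nodes and unit costs, when all edges of a connected spanning requirement graph carry the same traffic $r$. Call $r$ *tight* if integral spare capacities can reach the lower bound $nr/2$. We ask which sets of tight values a requirement graph can have. If one odd value is tight, then all large values are tight, and this case can be recognized in polynomial time. Otherwise, the tight values can form any set of even positive integers closed under addition. For every $q$, we construct graphs whose integrality gap is zero at the multiples of $2q$ and at least $cn$ elsewhere, where $c>0$ is an absolute constant. Finally, for every fixed $r\ge 2$, it is NP-hard to distinguish an optimal cost of $nr/2$ from one of at least $nr/2+cn$.

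**Keywords:** Network synthesis, restoration problem, integrality gap, edge connectivity.

## RÉSUMÉ

Nous étudions le rétablissement du service dans un graphe complet à $n$ sommets, avec des coûts unitaires et une demande uniforme $r$ sur un graphe couvrant connexe. Si des capacités entières atteignent la borne $nr/2$ pour une valeur impaire de $r$, elles l'atteignent pour toute valeur assez grande. Sinon, les valeurs où la borne est atteinte forment un ensemble arbitraire d'entiers pairs positifs stable par addition. Nous montrons aussi que, pour tout $r\ge2$ fixé, il est NP-difficile de garantir une erreur additive inférieure à $cn$, où $c>0$ est une constante absolue.

**Mots-clés:** Synthèse de réseau, rétablissement du service, saut d'intégralité.

## 1 Introduction

In line restoration, spare capacity is installed so that the traffic of any single failed edge can be rerouted between its two ends. We study the uniform problem $ULR(r)$ of Gendreau, Labbé and Wynants [8]. The underlying graph is complete, capacity costs one per unit, and the edges to protect all carry $r$ units and form a connected spanning graph. Every solution on $n$ nodes costs at least $nr/2$.

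With fractional capacities, $r$ is only a scale factor. With integral capacities its value matters. For instance, it is shown in [8] that the complement of the Petersen graph reaches the bound for $r=4$, although it cannot do so for $r=2$. This example suggests the question of the present paper: *for a fixed requirement graph, what can the set of values $r$ reaching the bound be?*

The question does not arise when edges never fail. In that case, studied by Gomory and Hu [9] and by Sridhar and Chandrasekaran [21], the integral optimum is $\lceil nr/2\rceil$ for all $r\ge2$. Restoration with general costs is treated by Chekuri *et al.* [3]. For the uniform problem, [8] proves that $ULR(1)$ is polynomial and that $ULR(2)$ is NP-complete. It also solves the case of a complete requirement graph, where the integrality gap has period $n-2$, and derives a heuristic of cost $\lceil n(r+1)/2\rceil$ for $r<n-2$.

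The closest related problem is that of finding a cheapest $r$-edge-connected spanning multi-subgraph ($r$-ECSM for short). Kumar and Swamy [13] approximate it within $1+2/r$ for even $r$ and $1+3/r$ for odd $r$. Pritchard [18] proves APX-hardness for $r=2$ and exhibits extreme points of the relaxation with exponential denominators. Hershkowitz *et al.* [11] prove hardness within $1+\Omega(1/r)$ for unit costs, in a statement where $r$ is part of the input. Gabow *et al.* [6] have such a bound for each $r\geq 2$ when edges cannot be duplicated. Encodings of general polytopes or linear programs in combinatorial ones are given by Billera and Sarangarajan [1], De Loera and Onn [4], and Průša and Werner [19]. Our encoding is in the same spirit, but a single graph must preserve integral solvability at every scale.

We show that the answer depends on parity. If the bound is reached for an odd $r$, it is reached for $r+1$ and for all values from $r(r-1)$ on (Theorem 1). The sets without odd values that occur are exactly those closed under addition (Theorem 2). Thus the multiples of 6 occur and the multiples of 3 do not. This classifies the sets up to finitely many elements; we do not determine all the finite exceptions possible in the first case.

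The same constructions give integrality gaps of order $n$, however divisible $r$ is (Theorem 3). We also show that, for each fixed $r\ge2$, the additive error of the heuristic of [8] is best possible up to an absolute constant factor, unless P = NP (Theorem 4). As a consequence, unit-cost $r$-ECSM is hard to approximate within $1+\Omega(1/r)$ for every individual $r\ge 2$.

Section 2 formulates the problem and introduces our tools. Section 3 studies the values that reach the bound, and Section 4 deals with complexity. Section 5 contains concluding remarks.

## 2 Problem description

Let $G=(N,E)$ be a complete graph with $n\ge3$ nodes. The *requirement graph* $G^r=(N,\Gamma)$ is **always assumed connected**, and $H$ denotes its complement. As in [8], the superscript is a label: the graph does not depend on the value of $r$. For $X\subseteq N$, let $E(X)$ be the set of edges inside $X$ and $\delta(X)$ the set of edges leaving $X$. A *cut* is a set $\delta(X)$ with $\emptyset\ne X\ne N$. By the max-flow min-cut theorem, the problem reads

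$$\textbf{(ULR(r))}\qquad \min\ y(E)$$

subject to

$$y(\delta(X))-y_\gamma\ \ge\ r,\qquad X\subset N,\ \gamma\in\Gamma\cap\delta(X), \tag{1}$$

$$y_e\ge0 \text{ integer},\qquad e\in E. \tag{2}$$

Its linear relaxation is $FULR(r)$. The optimal values are denoted by $z_I(r)$ and $z_F(r)=r\,z_F(1)$.

Given a feasible $y$, a node $i$ is *exact* if $y(\delta(i))=r$. The *excess* of $y$ is

$$\Delta=2y(E)-nr=\sum_{i\in N}\big(y(\delta(i))-r\big).$$

**Lemma 1** *Let $y\ge0$ satisfy (1).*

*(i) Every cut has capacity at least $r$. If $y$ is integral, at most $\Delta$ nodes are inexact.*

*(ii) An edge of $\Gamma$ incident to an exact node has capacity zero.*

*(iii) Every nonempty proper subset $X$ of $N$ consisting of exact nodes satisfies $2y(E(X))\le r(|X|-1)$.*

*Furthermore, the solutions of cost $nr/2$ are the nonnegative vectors supported on $H$ with all degrees equal to $r$ and all cuts at least $r$.*

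**Proof**
Every cut contains an edge of $\Gamma$, which gives (i). Constraint (1) for a single node gives (ii). For (iii), use $r|X|-2y(E(X))=y(\delta(X))\ge r$. The last statement follows from (i), (ii) and (1). ∎

We call a positive integer $r$ *tight* if $z_I(r)=nr/2$, and we write $T$ for the set of tight values. Adding two solutions shows that $T$ is closed under addition. Scaling a rational solution shows that $T\neq\emptyset$ if and only if $z_F(1)=n/2$, that is, if and only if $H$ is fractionally Hamiltonian in the sense of [20].

All our instances are built in the same way. A *pattern* is a simple graph $B=(V,F)$ with at least three nodes, each declared *open* or *closed*. We require that some node be closed and that every open node be non-adjacent to some closed node. Let $H$ be obtained from $B$ by adding a clique of $|V|$ new nodes, all adjacent to all open nodes. Its complement $G^r(B)$ has $n=2|V|$ nodes. It is connected, since it joins every closed node to every new node, and every open node to some closed node.

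An *$r$-weighting* of $B$ is an integral vector $x\ge0$ on $F$, with degree $r$ at closed nodes and at most $r$ at open nodes, such that

$$2x(F(X))\le r(|X|-1),\qquad \emptyset\ne X\subseteq V. \tag{3}$$

The *slack* of a node is $r$ minus its degree. Inequality (3) says that the weight leaving $X$ plus the total slack in $X$ is at least $r$.

**Lemma 2** *If $r\ge2$ and $B$ has an $r$-weighting, then $r$ is tight for $G^r(B)$.*

**Proof**
We use the following case of the detachment theorem of Nash-Williams [16]. Let a multigraph, with loops allowed, be $r$-edge-connected with $r\geq2$, and let a node $s$ have degree at least $rb$, where $b\ge3$. Then $s$ can be split into $b$ nodes, sharing out its edge ends, so that the multigraph remains $r$-edge-connected.

Take $x_e$ copies of each edge $e\in F$, and join each node of $V$ to a new node $s$ by as many edges as its slack. By (3), this multigraph is $r$-edge-connected. Add $x(F)$ loops at $s$, so that its degree becomes $r|V|$, and split $s$ into $|V|$ nodes. Each of them meets at least $r$ non-loop edges, hence exactly $r$ and no loop. The result is $r$-regular, $r$-edge-connected and supported on $H$. ∎

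Two observations shorten the verification of (3).

**(A)** A minimal set violating (3) is an edge or induces a 2-connected subgraph of the support of $x$. Otherwise it is the union of two smaller sets that share at most one node and cover its support edges, and we can add their inequalities.

**(B)** Suppose that $r$ edge-disjoint paths of the support lead from a node $a$ to $r$ distinct nodes of positive slack. Then no set containing $a$ violates (3), since each path leaves the set or ends in it.

To *tie* two nodes of a pattern is to add a closed node adjacent to both. The new node is a *tie* and the two others are its *ends*. A tie may have one more neighbor, its *anchor*.

**Lemma 3** *Let $y$ be a feasible integral solution for $G^r(B)$ in which a tie and its ends are exact.*

*(i) If the tie has no anchor, then $r$ is even and both end edges carry $r/2$.*

*(ii) If it has an anchor and $r=2k+1$, then the anchor edge carries at least 1. If it carries exactly 1, both end edges carry $k$.*

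**Proof**
By Lemma 1, the tie uses only edges of $H$, and each end edge carries at most $\lfloor r/2\rfloor$. ∎

## 3 Tight requirements of the $ULR(r)$ problem

We first show that a single odd tight value leaves little freedom. We then show that even values can be prescribed, and we measure the integrality gap at the values that are not tight.

### 3.1 Odd requirements

Call a cut $\delta(X)$ *even* if one of its sides has an even number of nodes.

**Theorem 1** *The following statements are equivalent and can be tested in polynomial time.*

*(a) Some odd value is tight.*

*(b) All sufficiently large values are tight.*

*(c) The $FULR(1)$ problem has a solution of cost $n/2$ in which every even cut has capacity greater than 1.*

*Furthermore, if an odd value $r$ is tight, then so are $r+1$ and all integers $s\ge r(r-1)$.*

**Proof**
We first prove a claim: if $y$ is a solution of $ULR(s)$ of cost $ns/2$ whose even cuts are all at least $s+1$, then $s+1$ is tight.

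The cut around a node has capacity $s$, so $n$ is even. The support of $y$ is connected. If a nonempty set $X$ is deleted, each remaining component sends capacity at least $s$ to $X$, so there are at most $|X|$ components. By Tutte's theorem, the support has a perfect matching. Add one unit on its edges. All degrees become $s+1$, and every cut with odd sides gains at least one unit. This proves the claim.

Let $r$ be odd and tight, with solution $y$. Note that $r\geq 3$, since $n\ge3$. If $|X|$ is even, then $y(\delta(X))=r|X|-2y(E(X))$ is even, hence at least $r+1$. Thus $y/r$ satisfies (c), and $r+1$ is tight by the claim. Every integer $s\ge r(r-1)$ is a sum of terms $r$ and $r+1$. So (a) implies (b), (c) and the last statement.

Clearly (b) implies (a). If (c) holds, it holds for a rational solution. Multiply it by an even integer $s$ that clears the denominators. The claim shows that $s+1$ is tight, which gives (a).

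Finally, the solutions of $FULR(1)$ of cost $n/2$ form a polytope that can be separated by a minimum cut computation. In polynomial time, one can find that it is empty or compute a point of its relative interior [10]. Statement (c) holds if and only if it holds at that point. It then suffices to list the minimum cuts of that point, which takes polynomial time [15]. ∎

More can be said when 3 is tight. The solution is then a 3-edge-connected cubic graph, and Kaiser and Škrekovski [12] prove that such a graph has a 2-factor meeting all cuts of size 3 and 4. A 2-factor meets each cut in an even number of edges, so adding it shows that 5 is tight. Hence all values from 3 on are tight. In the Petersen example of [8], we get $T=\{3,4,5,\dots\}$.

In general, however, one cannot pass from an odd $r$ to $r+2$. Take seven disjoint triangles of closed nodes, and tie each of their nodes to a new open node. Add three closed nodes, each anchoring one tie of every triangle, so that every tie has an anchor. Put weight 2 on triangle edges, 3 on end edges and 1 on anchor edges. By (A) and (B), inequality (3) need only be checked on edges and triangles, where it holds. So 7 is tight.

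Suppose that 9 is tight. By Lemma 3, each of the 21 anchor edges carries at least 1. The cut around a triangle has odd capacity, so it is not $4+4+4$. Each triangle therefore has a tie whose anchor edge carries at least 2. The anchors receive at least 28 units, whereas their degrees add up to 27. Hence 9 is not tight.

### 3.2 Even requirements

We encode linear equations in a requirement graph. A *term* is a variable $t$ or its complement $\bar t$. A *system* $\Sigma$ is a nonempty list of equations of the form

$$\text{(a nonempty sum of terms)}=k.$$

Terms and equations may be repeated, and every variable is assumed to occur. The *length* of $\Sigma$ is the total number of occurrences of terms.

At *level* $k\ge1$, the variables take values in $\{0,\dots,k\}$ and $\bar t=k-t$. Thus $t+\bar t'=k$ means $t=t'$, and $t+t'+\bar t''=k$ means $t+t'=t''$. Let $\nu_k(\Sigma)$ be the minimum number of equations violated by an assignment at level $k$.

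The following normalization uses the expander technique of Papadimitriou and Yannakakis [17].

**Lemma 4** *Given a system $\Sigma$ of length $L$, one can build in polynomial time a system $\Sigma'$ of length $O(L)$, with at least $L$ variables, in which each term occurs at most twice. At every level $k$, $\Sigma'$ is solvable if $\Sigma$ is, and $\nu_k(\Sigma)\le d\,\nu_k(\Sigma')$ for an absolute constant $d$.*

**Proof**
For some constant $d_0$ and every $m$, one can construct in polynomial time a multigraph on $m$ nodes, of maximum degree at most $d_0$, in which every set $X$ of at most $m/2$ nodes has at least $|X|$ leaving edges.

*First step.* Give each occurrence of a variable its own copy. Place such a multigraph on the copies, and add the equation $t+\bar t'=k$ for each of its edges. Call the result $\Sigma_1$. Given an assignment of $\Sigma_1$, give each original variable the most frequent value of its copies. Every other value is taken by at most half of them. The number of dissenting copies is therefore at most twice the number of violated edge equations. Hence $\nu_k(\Sigma)\le2\nu_k(\Sigma_1)$.

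*Second step.* Repeat the operation on $\Sigma_1$ with a path instead of an expander, using the equations $t^{i}+\bar t^{\,i+1}=k$. In the resulting system $\Sigma'$, each term occurs at most twice. A variable of $\Sigma_1$ occurs at most $d_0+1$ times. Giving it the value of its first copy shows that $\nu_k(\Sigma_1)\le(d_0+1)\nu_k(\Sigma')$.

In both steps, a solution extends by giving equal values to the copies. ∎

**Proposition 1** *There are absolute constants $c_1,C_1>0$ with the following property. Given a system $\Sigma$ of length $L$, one can build in polynomial time a requirement graph with $L\le n\le C_1L$ such that:*

*(i) $z_I(r)\ge nr/2+n/84$ for every odd $r$;*

*(ii) $2k$ is tight whenever $\Sigma$ is solvable at level $k$;*

*(iii) $z_I(2k)\ge nk+c_1\nu_k(\Sigma)$ for every $k\geq1$.*

**Proof**
Let $\Sigma'$ be given by Lemma 4, with $p$ variables and $m\le4p$ equations.

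For each variable $t$, build a *ladder*: two paths $u_1u_2u_3$ and $v_1v_2v_3$, with $u_i$ tied to $v_i$ for $i=1,2,3$. This is a short form of the exclusive-or gadget used for Hamiltonian cycles [7]. The nodes $u_2,v_2$ are closed. The nodes $u_1,v_3$ are the *ports* of $t$, and $u_3,v_1$ are the ports of $\bar t$.

For each equation, take a closed *equation node* and tie it to a new open node. Assign to each occurrence of a term a different port of that term, and join this port to the node of the equation. Assigned ports are closed and the others are open. No tie has an anchor. The requirement graph of this pattern has $n=2(9p+3m)\le42p$ nodes.

*(i)* By Lemma 3, every ladder contains an inexact node when $r$ is odd. Hence $\Delta\ge p\ge n/42$.

*(ii)* Take a solution of $\Sigma'$ at level $k$. Put weight $k$ on the end edges of all ties. Give the edge from a port to an equation node the value of the corresponding term. In the ladder of $t$, set

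$$x_{u_2u_3}=x_{v_1v_2}=t,\qquad x_{u_1u_2}=x_{v_2v_3}=k-t. \tag{4}$$

The degree conditions hold, and no edge has weight above $k$. On a ladder, $x$ is $t$ times one Hamiltonian path plus $k-t$ times another. So (3) holds for the subsets of a ladder.

Let $X$ be a minimal set violating (3). By (A), it is 2-connected in the support, so it consists of ladder nodes and equation nodes. If it contains two equation nodes, their edges to their ties give weight $2k$ leaving $X$, and (3) holds. Otherwise $X$ consists of a subset of one ladder and at most one equation node. This node adds at most $k$ to $x(F(X))$, and (3) holds again. Thus $x$ is a $2k$-weighting, and Lemma 2 applies.

*(iii)* Let $y$ be feasible for $ULR(2k)$. Consider a ladder whose nine nodes are exact. Its tie edges carry $k$. Put $\alpha=y_{u_1u_2}$ and $\beta=y_{v_1v_2}$, so that $y_{u_2u_3}=k-\alpha$ and $y_{v_2v_3}=k-\beta$. Apply Lemma 1(iii) to the six nodes of the first two rungs, and then to those of the last two. We get

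$$4k+\alpha+\beta\le5k,\qquad 4k+(k-\alpha)+(k-\beta)\le5k.$$

Hence $\alpha+\beta=k$, and $y$ has the form (4) with $t=\beta$. Each assigned port therefore sends the value of its term to its equation node.

Give the value 0 to the variables of all other ladders. An equation is satisfied as soon as the nodes of its ladders, its own node, its tie and the other end of that tie are exact. An inexact node affects at most four equations. Thus $\nu_k(\Sigma)\le d\,\nu_k(\Sigma')\le4d\Delta$, while the cost is $nk+\Delta/2$. ∎

**Theorem 2** *A set of even positive integers is the set of tight values of some requirement graph if and only if it is closed under addition. If it is generated by $2a_1,\dots,2a_p$ with $p\ge1$, then $O(\sum_j\log(2a_j))$ nodes suffice.*

**Proof**
Necessity was noted in Section 2. By Proposition 1, any system $\Sigma$ yields a graph with

$$T=\{2k:\ \Sigma\text{ is solvable at level }k\}.$$

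The two equations $t=k$ and $\bar t=k$ give the empty set.

A nonempty set of positive integers closed under addition is finitely generated. Let $2a_1,\dots,2a_p$ be generators, and write $a_j=\sum_{i\in I_j}2^i$ in binary. Use variables $t_{j,i}$ for $0\le i\le\max I_j$, and the equations

$$t_{j,i}+t_{j,i}+\bar t_{j,i+1}=k\quad(0\le i<\max I_j),\qquad \sum_{j=1}^p\sum_{i\in I_j}t_{j,i}=k.$$

They say that $t_{j,i}=2^it_{j,0}$ and $\sum_ja_jt_{j,0}=k$. For nonnegative values, these relations imply $t_{j,i}\le k$. So the system is solvable exactly when $k$ is a nonnegative integer combination of the $a_j$. ∎

A nonempty set of positive integers closed under addition contains all large multiples of its greatest common divisor. Theorems 1 and 2 therefore give the following classification.

**Corollary 1** *Up to finitely many elements, the set of tight values is empty, or is the set of all positive integers, or is the set of multiples of an even number. All these cases occur, the last one for every even number.*

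### 3.3 Integrality gap

When $T$ is nonempty, $z_F(r)=nr/2$ for all $r$. The gap $z_I(r)-z_F(r)$ then vanishes exactly on $T$. In contrast with the period $n-2$ of the complete requirement graph, we obtain graphs for which any period is exponential in $n$.

**Corollary 2** *For every $q\geq1$, some requirement graph with $O(\log 2q)$ nodes has zero gap exactly at the multiples of $2q$. Any eventual period of its gap is a multiple of $2q$.*

With more nodes, we can make the gap proportional to $n$ at all other values, with a constant independent of $q$. For this we need a system that divides $k$ by $q$ even when a fixed fraction of its equations fail.

Let $\oplus$ denote addition modulo $q$ on $\{0,\dots,q-1\}$. The system $U_q$ has variables $s_0,\dots,s_{q-1}$ and $\theta$. For each ordered pair $(a,b)$, it contains

$$\begin{cases}s_a+s_b+\bar s_{a\oplus b}=k&\text{if }a+b<q,\\ \bar s_a+\bar s_b+s_{a\oplus b}=k&\text{otherwise.}\end{cases} \tag{5}$$

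For each $b$, it also contains $q$ repetitions of

$$\begin{cases}s_b+\theta+\bar s_{b+1}=k&\text{if }b<q-1,\\ \bar s_{q-1}+\bar\theta+s_0=k&\text{if }b=q-1.\end{cases} \tag{6}$$

It has $2q^2$ equations and length $6q^2$. The proof of the next lemma is the self-correction argument of Blum, Luby and Rubinfeld [2].

**Lemma 5** *If $q$ divides $k$, then $s_a=ak/q$ and $\theta=k/q$ solve $U_q$. At any level $k$, an assignment violating fewer than $q^2/6$ equations has $\theta=k/q$.*

**Proof**
Put $g(a)=s_a-ak/q$. In both of their cases, equations (5) and (6) become respectively

$$g(a)+g(b)=g(a\oplus b),\qquad g(b\oplus1)-g(b)=\theta-k/q.$$

This proves the first statement.

Assume that fewer than $q^2/6$ equations fail. Fix $a$, and choose $b,b'$ independently and uniformly. With probability greater than $2/3$,

$$g(a\oplus b)+g(b')=g(a\oplus b\oplus b')=g(a\oplus b')+g(b).$$

Fixing a suitable $b'$, we find a number $\varphi(a)$ such that $g(a\oplus b)-g(b)=\varphi(a)$ for more than two thirds of the values $b$. Given $a$ and $a'$, some $b$ therefore satisfies all three relations

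$$g(a\oplus b)-g(b)=\varphi(a),\qquad g(a'\oplus a\oplus b)-g(a\oplus b)=\varphi(a'),$$

$$g(a'\oplus a\oplus b)-g(b)=\varphi(a\oplus a').$$

So $\varphi$ is a homomorphism from a finite group to the reals, and $\varphi=0$. Hence $g(b\oplus1)=g(b)$ for more than two thirds of the values $b$. Equation (6) holds for more than five sixths of them. A common value gives $\theta=k/q$. ∎

**Theorem 3** *There is an absolute constant $c>0$ such that, for every $q\geq1$, there are arbitrarily large requirement graphs with $z_F(r)=nr/2$ for all $r$ and*

$$z_I(r)-z_F(r)\ \begin{cases}=0&\text{if }2q\text{ divides }r,\\ \ge cn&\text{otherwise.}\end{cases}$$

**Proof**
Apply Proposition 1 to the system obtained by writing each equation of $U_q$ $m$ times. Then $6mq^2\le n\le6C_1mq^2$. The multiples of $2q$ are tight, so $z_F(r)=nr/2$. Odd values have gap at least $n/84$. If $r=2k$ and $q$ does not divide $k$, then $\theta\ne k/q$ in every assignment. By Lemma 5, the gap is at least $c_1mq^2/6\ge c_1n/(36C_1)$. ∎

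## 4 Problem complexity

We now apply these constructions to the complexity of the problem, beginning with its relaxation.

### 4.1 Fractional capacities

It is remarked in [8] that the method of Gomory and Hu does not carry over to $FULR(r)$. The next proposition gives a reason to expect no comparably simple formula for the optimum.

**Proposition 2** *Deciding whether $z_F(1)=n/2$ is P-complete under logarithmic-space reductions.*

**Proof**
The problem is in P by linear programming. We transform the circuit value problem [14], for circuits with AND and NOT gates.

Take a variable for each input and each gate. Write $g=k$ for a true input and for the output, and $\bar g=k$ for a false input. If $g$ is the negation of $f$, write $g+f=k$. If $g$ is the conjunction of $f$ and $f'$, take three new variables and write

$$g+a+\bar f=k,\qquad g+a'+\bar f'=k,\qquad f+a'+a''=k.$$

For $f,f'\in\{0,k\}$, these equations are solvable exactly when $g=\min(f,f')$. The system is thus solvable at every level if the circuit outputs true, and at no level otherwise.

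Apply only the second step of Lemma 4, which preserves solvability in both directions, and then the ladder construction. This takes logarithmic space. By the proof of Proposition 1, $T$ is nonempty if and only if the output is true. ∎

### 4.2 Integral capacities

We transform the first of the following two problems into the second.

**Gap satisfiability problem.**
A formula has $m$ clauses, each with two or three literals on distinct variables, and each literal occurs at most twice. It is a *Yes* instance if it is satisfiable, and a *No* instance if every assignment falsifies at least $\varepsilon m$ clauses.

**Gap $ULR(r)$ problem.**
A requirement graph is a *Yes* instance if $z_I(r)=nr/2$, and a *No* instance if $z_I(r)\ge nr/2+cn$.

The first problem is NP-hard for some absolute $\varepsilon>0$. Indeed, Feige [5] proves the corresponding statement for formulas with three distinct variables per clause and five occurrences per variable. Replace each variable by five copies, one per occurrence, linked by a cycle of implications. The number of clauses is multiplied by four, and each literal occurs at most twice. An assignment falsifying $h$ clauses of the new formula gives one falsifying at most $5h$ clauses of the old one.

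**Proposition 3** *For some absolute $c>0$, the gap $ULR(r)$ problem is NP-hard for every fixed even $r\ge2$.*

**Proof**
Let $r=2k$. Take a variable $f_\ell$ for each literal $\ell$, and variables $e_{K,\ell},e'_{K,\ell}$ for each clause $K$ and each $\ell\in K$. For all Boolean variables $\xi$ and clauses $K$, write

$$f_\xi+f_{\neg\xi}+\bar\theta=k,\qquad e_{K,\ell}+e'_{K,\ell}+\bar f_\ell=k\quad(\ell\in K),\qquad\sum_{\ell\in K}e_{K,\ell}+\bar\theta=k. \tag{7}$$

When $\theta=1$, these equations say that $f$ is a truth assignment and that each clause selects a true literal.

Let $\Sigma$ consist of $k^2$ copies of (7), sharing only $\theta$, together with $m$ repetitions of the equations of $U_k$. Its length is $O(mk^2)$.

For a *Yes* instance, $\Sigma$ is solvable at level $k$ with $\theta=1$ and $s_a=a$.

For a *No* instance, consider any assignment at level $k$. If $\theta\ne1$, at least $mk^2/6$ equations fail by Lemma 5. If $\theta=1$, set $\xi$ true in a copy when $f_\xi\ge1$. Every falsified clause has a violated equation among its own and those of its variables. An equation accounts for at most four clauses, so at least $\varepsilon mk^2/4$ equations fail in total.

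Proposition 1 now gives the result, with a constant independent of $k$. ∎

The ladders are never tight for odd $r$, so this case needs another construction. We give every tie an anchor, and let one node anchor $r$ ties. Each of them needs a unit from it, so in a tight solution each gets exactly one.

**Proposition 4** *For some absolute $c>0$, the gap $ULR(r)$ problem is NP-hard for every fixed odd $r\ge3$.*

**Proof**
Let $r=2k+1$. We first build a graph $B_0$ made of gadgets of bounded size. A *slot* is an open node tied to each of two new open nodes. The gadget of a clause $K$ consists of $|K|-1$ slots, with their ties and the ends of these ties.

The gadget of a variable $\xi$ has four closed *ports* $p_1,\dots,p_4$, the edges $p_1p_2$ and $p_3p_4$, and ties on the pairs $p_1p_2$, $p_2p_3$ and $p_4p_1$. It is completed as follows.

- If $r\in\{3,5\}$, tie $p_3$ to $p_4$, and put $\beta=0$. If $r=3$, also join the ties on $p_2p_3$ and $p_4p_1$, so that each is the anchor of the other.
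- If $r\ge7$, put $\beta=2$. For $i=3,4$, join $p_i$ to a new open node $o_i$, and tie $o_i$ to a new open node. Make $o_i$ the anchor of three more ties, whose six ends are new open nodes.

The *ring* $R$ of the gadget consists of the ports and the ties between them. Let $W=\lfloor r(|R|-1)/2\rfloor$. Thus $W=10$ for $r=3$, $W=17$ for $r=5$, and $W=6k+3$ for $r\ge7$.

Assign the occurrences of $\xi$ to distinct ports among $p_1,p_2$, and those of $\neg\xi$ to distinct ports among $p_3,p_4$. Join an assigned port to all slots of its clause. Join an unassigned port to a private slot, which is counted in the variable gadget together with its ties and their ends.

Call a tie *supplied* if it has no anchor so far. The pattern $B$ consists of $r$ copies of $B_0$ and a set $A$ of closed nodes. There is one node in $A$ for each supplied tie of $B_0$, and it anchors the $r$ copies of that tie. The graph $G^r(B)$ has $n=O(rm)$ nodes.

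*Yes instances.* Put weight $k$ on all end edges and 1 on all anchor edges. If $r\ge7$, put weight $k-2$ on $p_3o_3$ and $p_4o_4$. Follow a satisfying assignment in each copy.

- If $\xi$ is true, set $x_{p_1p_2}=1$ and $x_{p_3p_4}=\beta$, and let each of $p_3,p_4$ send one unit to a slot.
- If $\xi$ is false, set $x_{p_1p_2}=0$ and $x_{p_3p_4}=\beta+1$, and let each of $p_1,p_2$ send one unit to a slot.

A clause $K$ has at most $|K|-1$ false literals, so all these slots can be chosen distinct. The degree conditions hold, and no edge has weight above $k$.

Within a copy, every component of the support contains a slot, and hence an open end of positive slack. By (B), using one path in each copy, no set violating (3) meets $A$. Each slot receives at most one port edge, so all cycles of the support outside $A$ lie in rings. By (A), it remains to check the 2-connected subsets of a ring.

The whole ring has weight $W$, as required. If $r\ge7$, the only other candidates are the triangle formed by $p_1,p_2$ and their tie, and the ring without that tie. Their weights are at most $2k+1=r$ and $4k+3\le5r/2$ respectively.

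If $r\le5$, the ring is an 8-cycle of edges of weight $k$, and each node meets one more edge of weight 1. A subset forming two or more arcs is left by weight at least $4k\ge r$. A single proper arc is left by two cycle edges. It is also left by one of the additional edges: either it contains a supplied tie, or it lies within one of the three-node arcs from $p_2$ to $p_3$ and from $p_4$ to $p_1$, which span no additional edge. So $x$ is an $r$-weighting, and $r$ is tight by Lemma 2.

*No instances.* Let $y$ be a feasible integral solution of excess $\Delta$. A node is the tie or an end of at most two ties. By Lemma 3, at least $r|A|-2\Delta$ anchor edges of supplied ties carry a positive capacity. Together, the anchor edges of supplied ties carry at most $r|A|+\Delta$. So at most $3\Delta$ of them carry 2 or more.

Call a gadget *faulty* if it contains an inexact node or a supplied tie whose anchor edge carries 2 or more. There are at most $4\Delta$ faulty gadgets in all copies together.

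In a gadget that is not faulty, the end edges of supplied ties carry $k$. A slot therefore receives at most one unit from ports. If $r=3$, the edge between the two remaining ties carries at most 1 by Lemma 1(iii). By Lemma 3, it carries exactly 1 and their end edges carry $k$. If $r\ge7$, the three ties anchored at $o_i$ take at least one unit each, so

$$y_{p_io_i}\le r-k-3=k-2.$$

Call a port *loaded* if it sends positive capacity to a slot, and consider a variable gadget that is not faulty. If $p_1$ or $p_2$ is unloaded, then $y_{p_1p_2}=1$. If $p_3$ or $p_4$ is unloaded, then $y_{p_3p_4}\ge\beta+1$. Both together would give $y(E(R))\ge W+1$, contrary to Lemma 1(iii). Hence $p_1,p_2$ are both loaded or $p_3,p_4$ are both loaded.

In each copy, set $\xi$ false if $p_1,p_2$ are both loaded, and true otherwise. Outside faulty gadgets, the ports of false literals are loaded. A clause gadget that is not faulty admits at most $|K|-1$ loaded ports. So every falsified clause has a faulty gadget, either its own or that of one of its variables. A gadget accounts for at most four clauses. Summing over the copies gives $r\varepsilon m\le16\Delta$. Since $n=O(rm)$, we obtain $\Delta/2\ge cn$ with $c$ independent of $r$. ∎

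Propositions 3 and 4 together give the following theorem.

**Theorem 4** *There is an absolute constant $c>0$ such that, for every fixed $r\ge2$, it is NP-hard to distinguish requirement graphs with $z_I(r)=nr/2$ from those with $z_I(r)\ge nr/2+cn$.*

For $r<n-2$, Algorithm 1 of [8] has additive error at most $(n+1)/2$, and it never looks at the requirement graph. Unless P = NP, no polynomial algorithm improves on this guarantee by more than an absolute constant factor, for any fixed $r\ge2$.

**Corollary 3** *For every fixed $r\ge2$, it is NP-hard to approximate unit-cost $r$-ECSM within a factor smaller than $1+2c/r$.*

**Proof**
Take the graph $H$ of the reduction. Every $r$-edge-connected spanning multi-subgraph of $H$ is feasible for $ULR(r)$, so it costs at least $z_I(r)$. For a *Yes* instance, Lemma 1 provides one of cost $nr/2$. ∎

The complexity results are collected in Table 1.

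| Problem | Complexity |
|---|---|
| Is some value tight? | P-complete |
| Are all large values tight? | Polynomial |
| Is $r$ tight, for a fixed $r\ge2$? | NP-complete ($r=2$ in [8]) |
| Additive error at most $(n+1)/2$, for $r<n-2$ | Polynomial [8] |
| Additive error below $cn$, for a fixed $r\ge2$ | NP-hard |

Table 1: Reaching and approaching the bound $nr/2$.

## 5 Conclusion

We asked for which traffic values a fixed network can be protected at the cost $nr/2$. One odd value brings all large values with it, whereas a set of even values is constrained only by closure under addition. Every $r$ has instances with an integrality gap proportional to $n$, and for every fixed $r\ge2$ an additive error of this order is unavoidable in polynomial time unless P = NP.

We have not characterized the finitely many values that can fail when an odd value $r$ is tight. They are smaller than $r(r-1)$ and may include $r+2$. We do not know whether this quadratic bound can be replaced by a linear one.
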